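\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Short Proof of the Composite Quantum Stein's Lemma\\ for iid Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Berta, Brand\~ao and Hirche showed that a regularized relative entropy is the optimal asymmetric error exponent for testing mixtures of states $\rho^{\otimes n}$ against mixtures of states $\sigma^{\otimes n}$, where $\rho$ and $\sigma$ range over closed convex sets of finite-dimensional states. We give a short, direct proof of this theorem. We average the tensor powers uniformly, once over all states and once over the alternatives. The two averages commute, and the likelihood ratio test between them attains the exponent. The only quantum inequalities quoted in the proof are the operator monotonicity of $x^s$ for $0<s<1$ and, for the converse, the monotonicity of the relative entropy under a binary measurement. Neither the original support condition nor convexity of the null set is needed. Two short additional arguments recover the known extensions to non-convex closed sets of alternatives and to a strong converse.
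\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Overview of results}\label{sec:intro}

In quantum hypothesis testing one receives $n$ copies of a system and has to decide which of two descriptions of its state is correct. A test is an operator $0\leq M\leq1$ on $\cH^{\otimes n}$, where the outcome $M$ stands for the null hypothesis and $1-M$ for the alternative.\footnote{Throughout, $\cH$ has finite dimension $d$, the set of states on $\cH$ is $S(\cH)$, operators are compared in the Loewner order, and $\log$ has base 2.} In the asymmetric setting, the probability of wrongly rejecting the null hypothesis is kept below a constant $\eps\in(0,1)$, and one asks how fast the probability of wrongly accepting it can decay. For two independent and identically distributed (iid) states $\rho^{\otimes n}$ and $\sigma^{\otimes n}$, quantum Stein's lemma \cite{HP91,ON00} identifies the best exponent as the relative entropy
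\begin{align}
D(\rho\|\sigma):=\begin{cases}\tr\big[\rho(\log\rho-\log\sigma)\big]&\supp(\rho)\subseteq\supp(\sigma)\\ \infty&\text{otherwise.}\end{cases}
\end{align}
We use the same definition for unnormalized $\sigma\geq0$. If $\rho$ is only known to lie in a closed set, the exponent is the minimum of $D(\rho\|\sigma)$ over that set. This is the quantum Sanov theorem \cite{Hayashi02,BDKSSS05}, of which a simplified proof is given in \cite{Mosonyi15}.

Berta, Brand\~ao and Hirche \cite{BBH21} allowed both states to be unknown. Given non-empty closed sets $\cS,\cT\subseteq S(\cH)$, the problem reads as follows.

\begin{description}
\item[Null hypothesis:] the states $\int\rho^{\otimes n}\dd\nu(\rho)$, with $\nu$ a probability measure on $\cS$
\item[Alternative hypothesis:] the states $\sigma_n(\mu):=\int\sigma^{\otimes n}\dd\mu(\sigma)$, with $\mu$ a probability measure on $\cT$
\end{description}

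By linearity, the worst-case errors of a test $M$ are
\begin{align}
\alpha_n(M)&:=\sup_{\rho\in\cS}\tr\big[(1-M)\rho^{\otimes n}\big]&&\text{Type 1 error,}\\
\beta_n(M)&:=\sup_{\sigma\in\cT}\tr\big[M\sigma^{\otimes n}\big]&&\text{Type 2 error.}
\end{align}
The two quantities to be compared are the optimal error exponent and the relative entropy distance,
\begin{align}
\zeta(n,\eps)&:=-\frac1n\log\inf_{0\leq M\leq1}\big\{\beta_n(M)\,\big|\,\alpha_n(M)\leq\eps\big\}\,,\\
\Delta_n&:=\inf_{\rho,\mu}D\big(\rho^{\otimes n}\big\|\sigma_n(\mu)\big)\,,
\end{align}
where $\rho$ ranges over $\cS$ and $\mu$ over the Borel probability measures on $\cT$. Our main result is a new proof of the following theorem.

\begin{theorem}\label{thm:main}
Let $\cS,\cT\subseteq S(\cH)$ be non-empty and closed, with $\cT$ convex. Then, the limit $\Delta:=\lim_{n\to\infty}\Delta_n/n$ exists in $[0,\infty]$ and
\begin{align}\label{eq:main}
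\lim_{\eps\to0}\liminf_{n\to\infty}\zeta(n,\eps)=\lim_{\eps\to0}\limsup_{n\to\infty}\zeta(n,\eps)=\Delta\,.
\end{align}
\end{theorem}

This contains \cite[Theorem 1.1]{BBH21}, which assumes in addition that $\cS$ is convex and that $\supp(\rho)\subseteq\supp(\sigma)$ for all $\rho\in\cS$ and $\sigma\in\cT$. The regularization cannot be dropped in general \cite{BBH21,MSW22}. The theorem is also not an instance of the generalized quantum Stein's lemma \cite{BP10,HY24,Lami24}, because a tensor product of two mixtures of iid states need not be such a mixture.

The difficult direction is achievability. The proof in \cite{BBH21} measures blocks of copies and applies the classical composite Stein's lemma of \cite{BHLP20}. It then needs a minimax theorem to choose the measurement, pinching and Schur--Weyl duality to return from the measured to the quantum relative entropy, and Carath\'eodory's theorem with an entropy estimate to remove the mixture over $\cS$. Lami \cite{Lami25} simplified the resulting formula and removed the convexity and support assumptions. That work also proceeds through measurements, a minimax argument and a classical composite theorem. Fang, Cao, Cheng, Gao and Hayashi \cite{FCCGH26} subsequently deduced a strong converse from achievability.

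Our proof uses none of these steps, and it does not assume quantum Stein's lemma or the quantum Sanov theorem. Let $A_n$ and $B_n$ be the uniform averages of the $n$-fold tensor powers over $S(\cH)$ and over $\cT$, multiplied by a polynomial $c_n$. There are three observations.
\begin{enumerate}
\item A comparison of volumes shows that $A_n$ and $B_n$ dominate each of the tensor powers being averaged.
\item By unitary invariance, $A_n$ commutes with every tensor power. Both errors of the test $\{A_n\geq2^{nR}B_n\}$ can thus be bounded by scalar inequalities.
\item Domination on blocks of length $k$ gives $B_{km}\leq c_{km}B_k^{\otimes m}$. This replaces the missing closure under tensor products and makes the bound on the Type 1 error factorize.
\end{enumerate}

These devices have precedents. The volume comparison is the one used by Blum and Kalai for universal portfolios \cite{BK99}. A unitarily invariant state that dominates all tensor powers up to a polynomial was obtained from representation theory in \cite{Hayashi09,CKR09}. Comparing two commuting universal operators, and bounding the error through an $s$-th power, is the method of Hayashi's universal channel decoder \cite{Hayashi09} (see also \cite{Hayashi02,HT16}). A test of the same kind as ours, built from weak Schur sampling, is used by Bergh and LaRacuente \cite{BL26} for alternatives as in the generalized quantum Stein's lemma. Our contribution is to show that these ideas, together with the third observation, suffice for all of Theorem~\ref{thm:main}.

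Section~\ref{sec:proof} contains the complete proof, up to two textbook inequalities that are stated in Appendix~\ref{app:lemmas}. Section~\ref{sec:extensions} treats examples, non-convex alternatives and the strong converse, and is not needed for Theorem~\ref{thm:main}. We conclude in Section~\ref{sec:conclusion}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Proof of main result}\label{sec:proof}

We begin with the converse, for which we keep the standard argument \cite{HP91,BBH21}.

\begin{proposition}\label{prop:converse}
For $n\in\bN$ and $\eps\in(0,1)$, we have $(1-\eps)\,n\,\zeta(n,\eps)\leq\Delta_n+1$.
\end{proposition}

\begin{proof}
Let $M$ be a test with $\alpha_n(M)\leq\eps$. For $\rho\in\cS$ and $\mu$ on $\cT$, put $p:=\tr[M\rho^{\otimes n}]\geq1-\eps$ and $q:=\tr[M\sigma_n(\mu)]\leq\beta_n(M)$. Since the binary entropy is at most one, monotonicity under measurements (Lemma~\ref{lem:dpi}) gives
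\begin{align}
D\big(\rho^{\otimes n}\big\|\sigma_n(\mu)\big)\geq-1-p\log q\geq-1-(1-\eps)\log\beta_n(M)\,.
\end{align}
Now optimize over $\rho$, $\mu$ and $M$.
\end{proof}

We turn to achievability. For a non-empty closed convex set $\cK\subseteq S(\cH)$, let $\lambda_\cK$ be the uniform probability measure on $\cK$. That is, we restrict the Lebesgue measure of the affine hull of $\cK$ to $\cK$ and normalize it; for a single point we take the point mass. With $c_n:=e\,(n+1)^{d^2}$, define
\begin{align}\label{eq:AB}
A_n:=c_n\int\tau^{\otimes n}\dd\lambda_{S(\cH)}(\tau)\qquad\text{and}\qquad B_n:=c_n\int\tau^{\otimes n}\dd\lambda_\cT(\tau)\,.
\end{align}
We will use freely that inequalities between positive semi-definite operators can be tensored.\footnote{If $0\leq X\leq Y$ and $0\leq X'\leq Y'$, then $Y\otimes Y'-X\otimes X'=(Y-X)\otimes Y'+X\otimes(Y'-X')\geq0$.}

\begin{lemma}\label{lem:AB}
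For all $\rho\in S(\cH)$ and $\sigma\in\cT$, we have
\begin{align}\label{eq:domination}
\rho^{\otimes n}\leq A_n\qquad\text{and}\qquad\sigma^{\otimes n}\leq B_n\,.
\end{align}
Moreover, $A_n$ is invertible and commutes with $\rho^{\otimes n}$ and with $B_n$.
\end{lemma}

\begin{proof}
Shrink $\cT$ towards $\sigma$ to obtain the set $\frac{n}{n+1}\sigma+\frac1{n+1}\cT$. It lies in $\cT$ by convexity and has measure $(n+1)^{-\dim\cT}\geq(n+1)^{-d^2}$. Each of its elements satisfies $\tau\geq\frac n{n+1}\sigma$, and hence $\tau^{\otimes n}\geq\sigma^{\otimes n}/e$. Restricting the integral in Equation~\eqref{eq:AB} to this set gives $B_n\geq\sigma^{\otimes n}$. The case $\cT=S(\cH)$ reads $A_n\geq\rho^{\otimes n}$, and choosing $\rho$ of full rank shows that $A_n$ is invertible.

Conjugation by a unitary $U$ is a Euclidean isometry of $S(\cH)$. It therefore preserves $\lambda_{S(\cH)}$, and so $A_n$ commutes with $U^{\otimes n}$. For invertible $\rho$, take $U=\rho^{it}$ and differentiate at $t=0$. This shows that $A_n$ commutes with $\log\rho^{\otimes n}$, and thus with $\rho^{\otimes n}$. The claim extends to all $\rho$ by continuity, and to $B_n$ by integration.
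\end{proof}

For a rate $R\geq0$, our test is
\begin{align}\label{eq:test}
M_n:=\big\{A_n\geq2^{nR}B_n\big\}\,,
\end{align}
the projector onto the eigenspaces of $A_n-2^{nR}B_n$ with non-negative eigenvalues.

\begin{proposition}\label{prop:achievability}
Let $k\in\bN$ and $0\leq kR<\Delta_k-\log c_k$. Then, we have $\beta_n(M_n)\leq c_n2^{-nR}$ for all $n$, and $\alpha_n(M_n)\to0$ exponentially fast as $n\to\infty$.
\end{proposition}

\begin{proof}
In a common eigenbasis of $A_n$ and $B_n$ we read off that, for all $s\in(0,1)$,
\begin{align}\label{eq:scalar}
M_nB_n\leq2^{-nR}A_n\qquad\text{and}\qquad1-M_n\leq2^{snR}A_n^{-s}B_n^s\,.
\end{align}
The first inequality and Equation~\eqref{eq:domination} give $\beta_n(M_n)\leq\tr[M_nB_n]\leq c_n2^{-nR}$.

For the Type 1 error, let $\rho\in\cS$. As $A_n$ commutes with $\rho^{\otimes n}$ and dominates it, we have $\rho^{\otimes n}A_n^{-s}\leq(\rho^{\otimes n})^{1-s}$. The second inequality in Equation~\eqref{eq:scalar} then yields
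\begin{align}\label{eq:typeI}
\tr\big[\rho^{\otimes n}(1-M_n)\big]\leq2^{snR}\tr\big[\rho^{\otimes n}A_n^{-s}B_n^s\big]\leq2^{snR}\tr\big[(\rho^{\otimes n})^{1-s}B_n^s\big]=:f_n(\rho,s)\,.
\end{align}
Write $n=km+r$ with $0\leq r<k$. By Equation~\eqref{eq:domination}, every $\sigma\in\cT$ satisfies $\sigma^{\otimes n}\leq B_k^{\otimes m}\otimes1^{\otimes r}$, and averaging over $\sigma$ gives
\begin{align}\label{eq:blocks}
B_n\leq c_n\,B_k^{\otimes m}\otimes1^{\otimes r}\,.
\end{align}
We raise this to the power $s$ (Lemma~\ref{lem:loewner}) and use $\tr[\rho^{1-s}]\leq d$ to find
\begin{align}\label{eq:factorize}
f_n(\rho,s)\leq c_n\,(2^Rd)^k\,f_k(\rho,s)^m\,.
\end{align}

Next, each $\rho\in\cS$ has $f_k(\rho,s)<1$ for some $s\in(0,1)$. Indeed, as $s\downarrow0$ the function $f_k(\rho,s)$ tends to the weight of $\rho^{\otimes k}$ on $\supp(B_k)$. If this weight is less than one, the claim follows. Otherwise the function starts from the value one, with right derivative
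\begin{align}
\ln2\cdot\Big(kR-D\big(\rho^{\otimes k}\big\|B_k\big)\Big)\leq\ln2\cdot\big(kR-\Delta_k+\log c_k\big)<0\,,
\end{align}
where we used that $B_k/c_k$ is of the form $\sigma_k(\mu)$.

The open sets $\{\rho\,|\,f_k(\rho,s)<\gamma\}$ with $s,\gamma\in(0,1)$ therefore cover the compact set $\cS$. A finite subcover provides a single $\gamma<1$ such that each $\rho\in\cS$ has $f_k(\rho,s)<\gamma$ for some $s$. Since $M_n$ does not depend on $s$, Equations~\eqref{eq:typeI} and~\eqref{eq:factorize} give
\begin{align}
\alpha_n(M_n)\leq c_n\,(2^Rd)^k\,\gamma^{\lfloor n/k\rfloor}\,,
\end{align}
which decays exponentially because $c_n$ is a polynomial in $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\eps\in(0,1)$. Proposition~\ref{prop:achievability} and the trivial bound $\zeta(n,\eps)\geq0$ show that $\liminf_n\zeta(n,\eps)\geq(\Delta_k-\log c_k)/k$ for every $k$. Letting $k\to\infty$ and using Proposition~\ref{prop:converse}, we get
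\begin{align}
\limsup_{k\to\infty}\frac{\Delta_k}k\leq\liminf_{n\to\infty}\zeta(n,\eps)\leq\frac1{1-\eps}\liminf_{n\to\infty}\frac{\Delta_n}n\,.
\end{align}
As $\eps$ is arbitrary, the limit $\Delta$ exists. Using Proposition~\ref{prop:converse} once more,
\begin{align}\label{eq:sandwich}
\Delta\leq\liminf_{n\to\infty}\zeta(n,\eps)\leq\limsup_{n\to\infty}\zeta(n,\eps)\leq\frac\Delta{1-\eps}\,,
\end{align}
and Equation~\eqref{eq:main} follows for $\eps\to0$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Examples and extensions}\label{sec:extensions}

We now specialize the proof to two familiar cases, and then show that it also yields two later refinements of the theorem.

\subsection{Explicit formulas}

For $\cT=\{\sigma\}$ we have $\Delta_n=n\inf_{\rho\in\cS}D(\rho\|\sigma)$, so Section~\ref{sec:proof} includes a proof of the quantum Sanov theorem. Next, let $\cT$ be the set of states diagonal in a fixed basis, and write $\bar\rho$ for the diagonal part of $\rho$. Every $\sigma_n(\mu)$ is then diagonal, so that
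\begin{align}
D\big(\rho^{\otimes n}\big\|\sigma_n(\mu)\big)=nD(\rho\|\bar\rho)+D\big(\bar\rho^{\otimes n}\big\|\sigma_n(\mu)\big)\,.
\end{align}
Hence $\Delta=\inf_{\rho\in\cS}D(\rho\|\bar\rho)$. For $\cS=\{\rho\}$ this is the interpretation of the relative entropy of coherence found in \cite{BBH21}.

For every closed convex $\cT$, the optimization over $\mu$ can be removed. Equation~\eqref{eq:domination} gives $\sigma_n(\mu)\leq c_n\sigma_n(\lambda_\cT)$ for all $\mu$. By Lemma~\ref{lem:loewner}, the choice $\mu=\lambda_\cT$ in $\Delta_n$ thus costs at most $\log c_n$, and
\begin{align}
\Delta=\lim_{n\to\infty}\frac1n\inf_{\rho\in\cS}D\Big(\rho^{\otimes n}\Big\|\int\sigma^{\otimes n}\dd\lambda_\cT(\sigma)\Big)\,.
\end{align}
The existence of an optimal measure independent of $n$ was shown in \cite[Theorem 3]{Lami25}.

\subsection{Non-convex alternatives}\label{sec:nonconvex}

Section~\ref{sec:proof} used the convexity of $\cT$ only to produce operators $B_n$ with the two properties
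\begin{align}\label{eq:needed}
B_n=c_n\sigma_n(\mu_n)\ \text{ for some $\mu_n$ on $\cT$,}\qquad\sigma^{\otimes n}\leq B_n\ \text{ for all $\sigma\in\cT$.}
\end{align}
Without convexity, such operators come from the maximal determinant argument behind Auerbach's lemma and barycentric spanners \cite{AK08}. This recovers an extension due to Lami \cite{Lami25}.

\begin{proposition}\label{prop:nonconvex}
Theorem~\ref{thm:main} holds for all non-empty closed sets $\cS,\cT\subseteq S(\cH)$.
\end{proposition}

\begin{proof}
The operator $\sigma^{\otimes n}$ is a polynomial of degree $n$ in the $d^2$ real coordinates of $\sigma$. Counting monomials, the real span $V$ of $\{\sigma^{\otimes n}\,|\,\sigma\in\cT\}$ has dimension $N\leq(n+1)^{d^2}\leq c_n$. Fix a basis of $V$ and choose, by compactness, states $\tau_1,\dots,\tau_N\in\cT$ that maximize $|\det(\tau_1^{\otimes n},\dots,\tau_N^{\otimes n})|$. The maximum is non-zero. By Cramer's rule, every $\sigma\in\cT$ has an expansion $\sigma^{\otimes n}=\sum_ia_i\tau_i^{\otimes n}$ with $|a_i|\leq1$, and hence $\sigma^{\otimes n}\leq\sum_i\tau_i^{\otimes n}$. The operator $B_n:=\frac{c_n}N\sum_i\tau_i^{\otimes n}$ therefore satisfies Equation~\eqref{eq:needed}. It commutes with $A_n$ by Lemma~\ref{lem:AB}, and the rest of Section~\ref{sec:proof} applies unchanged.
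\end{proof}

\subsection{Strong converse}

Whether the limit $\eps\to0$ can be omitted was asked in \cite{BBH21} and answered in \cite[Section 8]{FCCGH26}. The principle found there is that achievability at the relative entropy rate forces a strong converse. Since $A_n$ and $B_n$ commute, we can carry out this step with a single real random variable.

\begin{proposition}\label{prop:strong}
For non-empty closed sets $\cS,\cT\subseteq S(\cH)$ and $\eps\in(0,1)$, we have $\lim_{n\to\infty}\zeta(n,\eps)=\Delta$.
\end{proposition}

\begin{proof}
Take $B_n$ as in Equation~\eqref{eq:needed}. By Equation~\eqref{eq:sandwich}, only the upper bound for $\Delta<\infty$ remains to be shown. For each large $n$, choose a tensor power $\rho_n$ of a state in $\cS$ and a measure $\mu$ with $D(\rho_n\|\sigma_n(\mu))\leq\Delta_n+1$. As $\sigma_n(\mu)\leq B_n$, Lemma~\ref{lem:loewner} gives $D(\rho_n\|B_n)\leq\Delta_n+1$. In particular, $\rho_n$ is supported on $\supp(B_n)$, a subspace that $A_n$ leaves invariant. Let $L_n$ be the outcome of measuring $\frac1n(\log A_n-\log B_n)$ on this subspace in the state $\rho_n$. Since $A_n/c_n$ is a state,
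\begin{align}\label{eq:mean}
n\,\bE[L_n]=D(\rho_n\|B_n)-D(\rho_n\|A_n)\leq\Delta_n+1+\log c_n\,.
\end{align}
Equation~\eqref{eq:domination} implies $B_n\leq c_nA_n$, and hence $L_n\geq-\frac1n\log c_n$. For $0\leq R<\Delta$, Proposition~\ref{prop:achievability} with $k$ large gives $\Pr[L_n<R]\leq\alpha_n(M_n)\to0$. These two facts show that $\bE[(\Delta-L_n)_+]\to0$, where $x_+:=\max\{x,0\}$. Equation~\eqref{eq:mean} then forces $\bE[(L_n-\Delta)_+]\to0$ as well.

Now take $R>\Delta$ in Equation~\eqref{eq:test}. By Markov's inequality, $\tr[M_n\rho_n]=\Pr[L_n\geq R]\to0$. The projector $Q_n:=1-M_n$ satisfies $Q_n\rho_nQ_n\leq Q_nA_nQ_n\leq2^{nR}B_n$. For any test $T$ with $\alpha_n(T)\leq\eps$, the triangle inequality for the Hilbert--Schmidt norm thus gives
\begin{align}
\sqrt{1-\eps}\leq\big\|T^{1/2}\rho_n^{1/2}\big\|_2&\leq\big\|T^{1/2}Q_n\rho_n^{1/2}\big\|_2+\big\|M_n\rho_n^{1/2}\big\|_2\notag\\
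&\leq\sqrt{c_n2^{nR}\beta_n(T)}+\sqrt{\tr[M_n\rho_n]}\,.
\end{align}
The last term does not depend on $T$ and tends to zero. Hence $\limsup_n\zeta(n,\eps)\leq R$, and we let $R\downarrow\Delta$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Conclusion}\label{sec:conclusion}

For closed sets of iid hypotheses in finite dimension, every rate $0\leq R<\Delta$ is achieved by a likelihood ratio test between two commuting mixtures of tensor powers. The test depends on $\cT$ and $R$, but neither on $\cS$ nor on the block length $k$, which enters only in the analysis.

The proof gives the one-sided estimate $\Delta\geq(\Delta_k-\log c_k)/k$ for every $k$. It does not bound how far $\Delta_k/k$ can lie below $\Delta$, and the compactness step does not give the optimal decay rate of the Type 1 error. It would be interesting to know whether the operators $A_n$ and $B_n$ can be used for these two questions as well.

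%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\appendix

\section{Some Lemmas}\label{app:lemmas}

We state the two standard facts quoted above. The first is the monotonicity of the relative entropy \cite{Lindblad75}, in the special case of a binary measurement.

\begin{lemma}\label{lem:dpi}
Let $\rho,\sigma$ be states and $0\leq M\leq1$. With $p:=\tr[M\rho]$ and $q:=\tr[M\sigma]$, we have
\begin{align}
D(\rho\|\sigma)\geq p\log\frac pq+(1-p)\log\frac{1-p}{1-q}\geq0\,.
\end{align}
\end{lemma}

The second is the operator monotonicity of fractional powers and of the logarithm \cite[Chapter V]{Bhatia97}. The statement about the relative entropy is used only in Section~\ref{sec:extensions}.

\begin{lemma}\label{lem:loewner}
Let $0\leq X\leq Y$. Then, we have $X^s\leq Y^s$ for $s\in(0,1)$, and $D(\rho\|Y)\leq D(\rho\|X)$ for every state $\rho$.
\end{lemma}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

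\end{document}
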